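\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\def\Sp{\mathbb S}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}
\def\vphi{\varphi}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cY{\mathcal Y}
\def\one{\mathbf 1}
\def\dist{\mathrm{dist}}
\def\KL{\mathrm{KL}}
\def\cost{\mathrm{cost}}
\newcommand\inner[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Geometric reconstruction and percolation of information are equivalent up to a factor of two}
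\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of latent positions on a sphere from a geometric random graph of bounded average degree. Eldan, Mikulincer and Pieters proved that recovery is possible when the kernel has a large spectral gap and fast eigenvalue decay. We give a criterion which applies to every bounded kernel in every dimension, and which is necessary and sufficient up to a factor of two in the average degree. The optimal error in the graph is at least the error in the associated broadcast model on a tree, and at most the error on a tree with just under half the degree. The factor of two cannot be improved, in any dimension. In particular, both spectral assumptions can be removed, and accurate recovery can be possible arbitrarily far below the Kesten--Stigum bound. For large multiples of a smooth positive kernel with a nonzero linear eigenvalue, we determine the optimal error exactly. The results are information-theoretic.
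\end{abstract}

\section{Introduction}
In a geometric random graph every vertex has a hidden position, and two vertices are joined with a probability determined by their distance. Eldan, Mikulincer and Pieters \cite{EMP} proposed the sparse version of this model as a continuous counterpart of the stochastic block model. They studied two problems: recovering the positions from the graph, and recovering the starting point of a branching random walk from a distant generation. They left open whether the first problem can be reduced to the second.

We give reductions in both directions. The harder one goes from the tree to the graph. On the tree, the observer is given the exact positions of a whole generation, while in the graph no position is given at all. We show that doubling the degree makes up for this difference, whatever the kernel.

\subsection{Reconstruction in geometric random graphs}
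Fix $d\geq2$ and let $\sigma$ be the uniform probability measure on $\Sp=\Sp^{d-1}$. A \emph{kernel} is a function $\vphi(x,y)=f(\inner xy)$, where $f:[-1,1]\to\RR_+$ is bounded, Borel and not almost everywhere zero. Let $X_1,\dots,X_n$ be independent with law $\sigma$. Given these points, the graph $G$ contains each edge $ij$ independently with probability $\vphi(X_i,X_j)/n$. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''.

\begin{definition}[\cite{EMP}]\label{def:rec}
The model is \emph{$\eps$-reconstructible} if some algorithm, given $G$, outputs a matrix $\mathcal X$ which w.h.p.\ satisfies
\begin{equation}\label{eq:loss}
\frac1{n^2}\sum_{i,j}\big(\mathcal X_{ij}-\inner{X_i}{X_j}\big)^2\leq\eps .
\end{equation}
We denote the infimum of all such $\eps$ by $\eps_G(\vphi)$.
\end{definition}
The algorithm may be randomized and may depend on $\vphi$ and $\eps$. As in \cite{EMP}, the definition does not restrict its running time. The zero matrix shows that $\eps_G\leq 1/d$.

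Let $Ag(x)=\int\vphi(x,y)g(y)\,d\sigma(y)$. This operator acts as a scalar $\lambda_\ell$ on the space $\cH_\ell$ of spherical harmonics of degree $\ell$, and $\lambda_\ell\to0$; see \cite{DX} for the standard facts on harmonics. We index eigenvalues by degree, so $\lambda_0$ is the average degree of $G$ and $\lambda_1$ is the eigenvalue of the linear functions. The main theorem of \cite{EMP} assumes that $\lambda_1$ is separated from all other eigenvalues and that the eigenvalues, counted with multiplicity, decay quadratically. It states that the model is then $\eps$-reconstructible if
\begin{equation}\label{eq:EMP}
\inf_{\ell\geq2}|\lambda_\ell-\lambda_1|^2\geq C(\eps,d)\,\|\vphi\|_\infty .
\end{equation}
We replace \eqref{eq:EMP} by a condition on trees, which needs neither assumption and which has a converse.

\subsection{Comparison with percolation of information in trees}
Let $T$ be a Galton--Watson tree with root $o$ and Poisson$(\lambda_0)$ offspring, and let $T_k$ be its $k$-th generation. The root has position $X_o\sim\sigma$. The children of a vertex at $x$ have independent positions with density $\vphi(x,\cdot)/\lambda_0$. This is the broadcast model of \cite{EMP}, run on the local limit of $G$.

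Let $\mu_k$ be the conditional law of $X_o$ given $T$ and the positions at depth at least $k$. It depends only on the first $k$ generations and the positions in $T_k$. By reverse martingale convergence, $\mu_k$ almost surely converges weakly to the conditional law $\mu$ of $X_o$ given the tail $\sigma$-field. Write $m(\nu)=\int x\,d\nu(x)$ and set
\[
\kappa_k(\vphi)=\EE|m(\mu_k)|^2,\qquad \kappa(\vphi)=\lim_k\kappa_k(\vphi)=\EE|m(\mu)|^2,\qquad \eps_T(\vphi)=\frac{1-\kappa(\vphi)^2}{d}.
\]
By symmetry, $\EE[X_om(\mu)^{\top}]=\EE[m(\mu)m(\mu)^{\top}]=\frac\kappa d\mathrm{Id}$. So, for an independent copy $(X_o',\mu')$,
\begin{equation}\label{eq:treerisk}
\eps_T(\vphi)=\EE\big(\inner{X_o}{X_o'}-\inner{m(\mu)}{m(\mu')}\big)^2 .
\end{equation}
Thus $\eps_T$ is the optimal error for the inner product of the roots of two independent trees. Our main result is the following.

\begin{theorem}\label{thm:main}
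For every $d\geq2$, every kernel $\vphi$ and every $0<t<\frac12$,
\[
\eps_T(\vphi)\leq\eps_G(\vphi)\leq\eps_T(t\vphi).
\]
\end{theorem}

To read this as a statement on thresholds, fix $\vphi$ and $\eps$, and let $t_G=\inf\{t:\eps_G(t\vphi)<\eps\}$ and $t_T=\inf\{t:\eps_T(t\vphi)<\eps\}$. Then $t_T\leq t_G\leq 2t_T$. The constant $2$ is optimal.

\begin{theorem}\label{thm:sharp}
For every $d\geq2$ and $\eta\in(0,1)$ there is a kernel $\vphi$, with $f$ continuous and monotone, such that
\[
\kappa(\vphi)\geq1-\eta,\qquad \eps_G\big((2-\eta)\vphi\big)=\frac1d,\qquad \sup_{\ell\geq1}\lambda_\ell^2\leq\eta\lambda_0 .
\]
\end{theorem}

For this kernel, Theorem \ref{thm:main} gives $\eps_G((2+\eta)\vphi)\leq2\eta/d$. For small $\eta$, recovery is therefore almost perfect although every $\lambda_\ell$, $\ell\geq1$, is far below the Kesten--Stigum (KS) bound $\lambda_\ell^2=\lambda_0$.

Theorem \ref{thm:main} turns any estimator on the tree into a guarantee for the graph. Linear estimators already improve on \eqref{eq:EMP}. Let $P_\ell$ be the Gegenbauer polynomial of $\cH_\ell$, normalized by $P_\ell(1)=1$, and let $c_\ell=\inf_{-1\leq u<1}\frac{1-P_\ell(u)}{1-u}$. Then $c_1=1$. If $d\geq3$ and $\ell$ is odd then $c_\ell>0$, because $P_\ell<1$ on $[-1,1)$ and $P_\ell'(1)>0$.

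\begin{corollary}\label{cor:gapfree}
For every kernel and every $\ell\geq1$, the model is $\eps$-reconstructible whenever
\[
c_\ell\lambda_\ell^2>\frac{4}{d\eps}\,\lambda_0 .
\]
\end{corollary}

The left side of \eqref{eq:EMP} is at most $\lambda_1^2$, and $\lambda_0\leq\|\vphi\|_\infty$. So the case $\ell=1$ contains the main theorem of \cite{EMP}, with $C(\eps,d)=5/(d\eps)$. It also shows that the two spectral assumptions, whose necessity was questioned there, can be dropped.

\begin{example}
Let $d=3$ and $f=a(1+P_3)$. Here $\lambda_1=0$, so \eqref{eq:EMP} fails for every $a$. Since $\lambda_0=a$, $\lambda_3=a/7$ and $c_3=3/8$, Corollary \ref{cor:gapfree} gives $\eps_G\leq175/a$.
\end{example}

When $\lambda_1$ is above the KS bound we also obtain bounds which do not lose the factor of two. Part (ii) concerns large multiples of a fixed kernel, which is the regime of \eqref{eq:EMP}.

\begin{theorem}\label{thm:strong}
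(i) If $\lambda_1^2>\lambda_0$, then $\eps_G(\vphi)\leq\frac1d\big(1-(1-\lambda_0/\lambda_1^2)^2\big)$.

(ii) If $f\in C^2([-1,1])$ is strictly positive and $\lambda_1\neq0$, then $\eps_G(t\vphi)=\eps_T(t\vphi)$ for all sufficiently large $t$.
\end{theorem}

\begin{remark}
Unlike the spectral method of \cite{EMP}, our algorithms take exponential time and use the full kernel. We make no claim about efficient recovery. For general kernels we do not determine where $\eps_G$ lies between the two bounds of Theorem \ref{thm:main}.
\end{remark}

\paragraph{Methods and related works.} The upper bound in Theorem \ref{thm:main} has three steps.
\begin{enumerate}
\item We orient the edges at random. Each vertex keeps half of its neighbors, and the out-neighborhoods of different vertices become independent given the positions.
\item We consider a finite-alphabet version of belief propagation on the oriented graph. By independence, it has only $e^{\delta n}$ approximate fixed points, with $\delta$ as small as we wish. The same count, applied to pairs, shows that one of them is as informative as the posterior on the tree.
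\item We find a good fixed point by testing all of them on a few unused edges. A rigidity property of the sphere shows that the tests determine the joint law of positions and labels up to an isometry. This takes the place of the spectral gap.
\end{enumerate}

At bounded degree, the closest results we know of use non-backtracking walks \cite{BLM} and require the KS condition. Stephan and Massouli\'e \cite{SM} recover eigenvectors of isolated eigenvalues in low-rank models. For block models they obtain the squared overlap $1-\lambda_0/\lambda_1^2$, and Theorem \ref{thm:strong}(i) is a gap-free analogue of that bound. Abbe, Li and Sly \cite{ALS} estimate the part of a graphon which lies above the KS bound. The use of star counts on held-out edges in Step 3 is related to their method. Recovery of positions at growing degree is studied in \cite{ADC,MWX,FZ}.

For block models, the reduction from graphs to trees is due to Mossel, Neeman and Sly \cite{MNS1}, and our lower bound adapts their idea. Recovery below the KS bound was proved by first moment arguments in \cite{AS,BMNN}, and the exact threshold of the disassortative model was found in \cite{CKPZ}. For colorings with $q$ colors, the thresholds on the tree and in the graph are asymptotic to $q\log q$ and $2q\log q$ \cite{Sly,AN,BMNN}. Theorem \ref{thm:sharp} is modeled on this example. We are not aware of an earlier bound on the ratio of the two thresholds which holds for all kernels. Theorem \ref{thm:strong}(ii) is a continuous counterpart of the optimality results in \cite{MNS2,CS,GP}.

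Step 2 borrows three ideas. It is classical that a random Boolean network has one fixed point on average, and Marcus, Turner, Bunin and Derrida \cite{MTBD} express the moments of the number of fixed points of sparse networks through a mean-field map. Boosting a weak second moment bound by concentration is due to Frieze \cite{Frieze}. Describing a sample by its index in a shared random sequence comes from channel simulation \cite{HJMR}.

\section{The upper bound in Theorem \ref{thm:main}}
Throughout, $B=\|\vphi\|_\infty$, $X=(X_i)_{i\leq n}$ and $D_i=\frac1n\sum_j\vphi(X_i,X_j)$. Hoeffding's inequality gives
\begin{equation}\label{eq:degrees}
\max_i|D_i-\lambda_0|\to0\quad\text{in probability.}
\end{equation}
For a measure $\nu$ on $\Sp$ we write $\nu(g)=\int g\,d\nu$ and $A\nu(x)=\nu(\vphi(x,\cdot))$.

Let $\vec G(\vphi)$ be the directed multigraph in which, given $X$, the numbers of arcs $i\to j$, for $(i,j)\in[n]^2$, are independent Poisson variables with means $\vphi(X_i,X_j)/n$.

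\begin{lemma}\label{lem:poisson}
Let $0<t<\frac12$. Suppose that an algorithm achieves \eqref{eq:loss} w.h.p.\ from graphs $\vec G(t\vphi)$ and $\vec G((\frac12-t)\vphi)$ which are independent given $X$. Then the model is $\eps$-reconstructible.
\end{lemma}
\begin{proof}
Let $G'$ be $\vec G(\vphi/2)$ with the orientations erased. Orienting the edges of $G'$ at random and splitting them at random produces the two inputs, so \eqref{eq:loss} is achievable w.h.p.\ from $G'$. Put $w_{ij}=\vphi(X_i,X_j)/n$. For a simple graph $g$ with at most $Bn$ edges, the inequality $1-w\leq e^{-w}$ gives
\[
\PP(G=g\mid X)\leq\PP(G'=g\mid X)\exp\Big(\sum_{ij\in g}w_{ij}+\frac12\sum_iw_{ii}\Big)\leq e^{B^2+B}\,\PP(G'=g\mid X).
\]
Since $G$ has at most $Bn$ edges w.h.p., the same algorithm succeeds on $G$.
\end{proof}

Let $\cY$ be a compact metric space of labels, and let $W$ be the $1$-Wasserstein distance on $\Sp\times\cY$ for the sum of the two metrics. For a labeling $y\in\cY^n$ put $\pi_y=\frac1n\sum_i\delta_{(X_i,y_i)}$.

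\begin{definition}
A probability measure $\pi$ on $\Sp\times\cY$ is \emph{listable} from a random graph if, for every $\delta>0$, some algorithm computes from the graph a set $\mathcal L\subset\cY^n$ such that w.h.p.\ $|\mathcal L|\leq e^{\delta n}$ and $W(\pi_y,\pi)\leq\delta$ for some $y\in\mathcal L$.
\end{definition}

Let $\cP$ be the compact metric space of probability measures on $\Sp$, and let $\pi_\vphi$ be the law of $(X_o,\mu)$ on $\Sp\times\cP$. We first show that $\pi_\vphi$ is listable from $\vec G(\vphi)$, and then explain how to choose from the list.

\subsection{Belief propagation on a finite alphabet}
For $v\in T_1$, let $\mu_k^v$ and $\mu^v$ be the analogues of $\mu_k$ and $\mu$ for the subtree of $v$. Let $\bar\PP$ be the law of the tree in which the positions in $T_1$ are uniform, independent of each other and of $X_o$. Given $X_o=x$, the true law has density $L_x=\prod_{v\in T_1}(\vphi(x,X_v)/\lambda_0)$ with respect to $\bar\PP$. By Bayes' rule, $\mu_{k+1}$ has density proportional to $\prod_vA\mu_k^v$. For each $x$, the reverse martingale $A\mu_k^v(x)$ converges to $A\mu^v(x)$. By Fubini's theorem and boundedness, almost surely the convergence holds in $L^1(\sigma)$. Hence $\mu$ has the density
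\begin{equation}\label{eq:BP}
\rho(x)=\frac{\prod_{v\in T_1}A\mu^v(x)}{\int\prod_{v\in T_1}A\mu^v\,d\sigma}.
\end{equation}
The denominator is almost surely positive: up to the factor $\lambda_0^{|T_1|}$, it is the likelihood ratio of $(\mu^v)_{v\in T_1}$ with respect to $\bar\PP$.

Rounding the messages in \eqref{eq:BP} slightly changes their law. The next lemma shows that someone who knows the position can restore the law with a short hint, whose expected length tends to zero even though the alphabet grows.

Given a probability vector $\bar p$ with full support on a finite set $\cA$, let $\xi=(\xi_1,\xi_2,\dots)$ be independent samples from $\bar p$. Let $r_\xi:\cA\to\{1,\dots,|\cA|\}$ be the bijection which ranks the letters by their first appearance in $\xi$.

\begin{lemma}\label{lem:finite}
For all $\beta,\delta>0$ there exist a finite set $\cA\subset\cP$, probability vectors $\bar p$ (with full support) and $p(x)$, $x\in\Sp$, on $\cA$, and a Markov kernel $K$ from $\mathbb Z_+^{\cA}$ to $\cA$, with the following properties.
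\begin{enumerate}
\item[(a)] The measure $\sigma(dx)p_a(x)$ on $\Sp\times\cA$ is within distance $\delta$ of $\pi_\vphi$.
\item[(b)] Let $\tilde p(x)$ be the law of a sample from $K(\cdot\mid C)$, where the $C_a$ are independent Poisson variables with means $Ap_a(x)$. There is a randomized \emph{correction} which maps $(x,a,\xi)$ to a pair $(b,s)$ such that either $(b,s)=(a,0)$ or $s=r_\xi(b)$. If $a\sim\tilde p(x)$ is independent of $\xi$, then $b\sim p(x)$ for almost every $x$, and $\int\EE\log(1+s)\,d\sigma(x)\leq\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a refining sequence of finite Borel partitions of $\cP$ with mesh tending to zero. For one of these partitions, let $\cA$ contain one point from each cell, and let $Z$ and $Z^v$ be the representatives of $\mu$ and $\mu^v$. Define
\[
C_a=\#\{v\in T_1:Z^v=a\},\qquad p_a(x)=\PP(Z=a\mid X_o=x),\qquad K(a\mid c)=\PP(Z=a\mid C=c),
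\]
with $K(\cdot\mid c)$ arbitrary if $\PP(C=c)=0$. Property (a) holds once the mesh is at most $\delta$. Given $X_o=x$, the $C_a$ are independent Poisson variables with means $Ap_a(x)$. Both $Z$ and $C$ are tail measurable, so for almost every $x$,
\[
p_a(x)=\EE[\one_{Z=a}\,\rho(x)],\qquad \tilde p_a(x)=\EE[K(a\mid C)\rho(x)]=\EE\big[\one_{Z=a}\,\EE[\rho(x)\mid C]\big].
\]
Hence $e_x:=\mathrm{TV}(p(x),\tilde p(x))\leq\frac12\EE\big|\rho(x)-\EE[\rho(x)\mid C]\big|$. As the partition is refined, the $\sigma$-fields generated by $C$ increase to the one generated by $\sum_v\delta_{\mu^v}$. By \eqref{eq:BP}, $\rho$ is measurable with respect to this limit. Martingale convergence and dominated convergence give
\begin{equation}\label{eq:defect}
\int e_x\,d\sigma(x)\to0 .
\end{equation}

Extend \eqref{eq:BP} by $\rho=1$ where the denominator vanishes, and let $\bar p_a=\bar\PP(Z=a)$. Then $p_a(x)=\bar\EE[\one_{Z=a}L_x]$. Letters with $\bar p_a=0$ never occur, and we discard them. By Cauchy--Schwarz,
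\begin{equation}\label{eq:chi}
\sum_a\frac{p_a(x)^2}{\bar p_a}\leq\bar\EE L_x^2=\exp\Big(\frac1{\lambda_0}\int\vphi(x,y)^2d\sigma(y)-\lambda_0\Big)\leq e^B .
\end{equation}

We now fix $x$ and define the correction. For $u>0$ let $\cA_u=\{b:p_b-\tilde p_b>u\bar p_b\}$ and $w(u)=\bar p(\cA_u)$, so that $\int_0^\infty w=e_x$. With probability $\min(1,p_a/\tilde p_a)$, understood as $1$ if $\tilde p_a=0$, return $(a,0)$. Otherwise, draw $u$ with density $w/e_x$, let $b$ be the first term of $\xi$ which lies in $\cA_u$, and return $(b,r_\xi(b))$.

Suppose that $a\sim\tilde p$. The first branch returns a letter $b$ with probability $\min(p_b,\tilde p_b)$. The second is used with probability $e_x$, and returns $b$ with total probability $\int_0^\infty\bar p_b\one_{b\in\cA_u}du=(p_b-\tilde p_b)_+$. So $b\sim p$. Given $u$, the rank $s$ is at most a geometric variable of mean $1/w(u)$. By Markov's inequality and \eqref{eq:chi}, $w(u)\leq\min(e_x/u,e^B/u^2)$. Using Jensen's inequality and $\log(1+z)\leq4z^{1/4}$,
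\[
\EE\log(1+s)\leq\int_0^\infty w\log\Big(1+\frac1w\Big)du\leq4\int_0^\infty\min\Big(\frac{e_x}u,\frac{e^B}{u^2}\Big)^{3/4}du=24\,e^{B/4}\sqrt{e_x}.
\]
By \eqref{eq:defect}, property (b) holds for a fine enough partition.
\end{proof}

\subsection{Fixed points of random maps}
Let $\cB$ be a finite alphabet, and let $[n]$ be divided into at most $L$ classes. The \emph{type} of a word $z\in\cB^n$ records how often each letter appears in each class. There are at most $(n+1)^{L|\cB|}$ types. We call a random map $F=(F_1,\dots,F_n):\cB^n\to\cB^n$ \emph{mean-field} if the random functions $F_i$ are independent, and the law of each is unchanged when its arguments are permuted within classes. For such a map, the law of $F(z)$ depends only on the type of $z$. We write $d_H$ for the Hamming distance.

\begin{lemma}\label{lem:fixed}
For every $\gamma>0$ there is $\gamma'>0$, depending only on $\gamma$ and $|\cB|$, such that the following holds for $n\geq n_0(\gamma,|\cB|,L)$. Let $F$ be mean-field and let $z^0\in\cB^n$ be deterministic. Suppose that with probability at least $\frac12$, the word $F(z^0)$ is within distance $\gamma'n$ of a word of the same type as $z^0$. Then, with probability at least $1-2e^{-2\gamma^2n/9}$, some $z$ of that type satisfies $d_H(F(z),z)\leq\gamma n$.
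\end{lemma}
\begin{proof}
Choose a word $z^\tau$ of each type $\tau$, and let $V_{\cB}(r)$ be the size of a Hamming ball of radius $r$ in $\cB^n$. Every mean-field map satisfies
\begin{equation}\label{eq:count}
\EE\,\#\{z:d_H(F(z),z)\leq r\}\leq\sum_\tau\sum_{z\in\cB^n}\PP\big(d_H(F(z^\tau),z)\leq r\big)\leq(n+1)^{L|\cB|}V_{\cB}(r).
\end{equation}
Choose $\gamma'\leq\gamma/3$ so small that $V_{\cB^2}(2\gamma'n)\leq e^{\gamma^2n/10}$ for all $n$. Let $\mathcal Z$ be the set of words of the same type as $z^0$, and let $N=\#\{z\in\mathcal Z:d_H(F(z),z)\leq\gamma'n\}$. By hypothesis,
\[
\EE N=\EE\,\#\{z\in\mathcal Z:d_H(F(z^0),z)\leq\gamma'n\}\geq\tfrac12 .
\]
The map $(z,z')\mapsto(F(z),F(z'))$ is mean-field over the alphabet $\cB^2$. So \eqref{eq:count} gives $\EE N^2\leq(n+1)^{L|\cB|^2}e^{\gamma^2n/10}$, and for large $n$,
\[
\PP(N>0)\geq\frac{(\EE N)^2}{\EE N^2}>2e^{-2\gamma^2n/9}.
\]
The variable $U=\min_{z\in\mathcal Z}d_H(F(z),z)$ changes by at most $1$ when one $F_i$ is changed. By the bounded differences inequality, $\PP(|U-\EE U|\geq\gamma n/3)\leq2e^{-2\gamma^2n/9}$. Since $U\leq\gamma n/3$ when $N>0$, we must have $\EE U\leq2\gamma n/3$. A second use of the inequality finishes the proof.
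\end{proof}

\begin{proposition}\label{prop:list}
For every kernel $\vphi$, the measure $\pi_\vphi$ is listable from $\vec G(\vphi)$.
\end{proposition}
\begin{proof}
Fix $\delta>0$. Choose $\theta>1$ with $\sum_{s\geq1}s^{-\theta}\leq e^{\delta/4}$, put $\beta=\delta/(20\theta)$, and apply Lemma \ref{lem:finite} with $\beta$ and $\delta/3$.

\emph{The list.} For $z\in\cA^n$, let $C_i(z)\in\mathbb Z_+^{\cA}$ count the arcs $i\to j$ according to the letter $z_j$. The algorithm draws for each $i$ an independent sequence $\xi^i$ and an independent uniform variable $\omega_i$. It uses $\omega_i$ to define a sample $F_i(z)$ from $K(\cdot\mid C_i(z))$, for all $z$ at once. Set
\[
\cost(z)=\sum_i\one_{z_i\neq F_i(z)}\log\big(1+r_{\xi^i}(z_i)\big),\qquad \mathcal L=\{z\in\cA^n:\cost(z)\leq4\beta n\}.
\]

\emph{Reduction to finitely many classes.} Let $M=\log(1+|\cA|)$, $\cB=\cA\times\{0,\dots,|\cA|\}$ and $\gamma=\beta/M$. Take $\gamma'$ from Lemma \ref{lem:fixed} and put $\zeta=\min(\gamma'/3,\gamma/2)$. Choose a partition of $\Sp$ into $L$ cells of diameter at most $\delta/3$, and a function $\vphi'\geq0$ which is constant on products of cells, with $\|\vphi-\vphi'\|_{L^1(\sigma\otimes\sigma)}\leq\zeta$. The cells divide $[n]$ into classes.

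Couple $\vec G(\vphi)$ and $\vec G(\vphi')$ so that their arc counts differ by independent Poisson variables with means $|\vphi-\vphi'|(X_i,X_j)/n$. Then w.h.p.\ they differ in at most $2\zeta n$ arcs. Define $F'$ and $\cost'$ from $\vec G(\vphi')$, with the same $\xi^i$ and $\omega_i$. Given $X$, the map $F'$ is mean-field, and w.h.p.
\begin{equation}\label{eq:costs}
|\cost(z)-\cost'(z)|\leq2\zeta Mn\leq\beta n\quad\text{for all }z .
\end{equation}

\emph{The list is short.} As in \eqref{eq:count}, we replace $F'(z)$ by $F'(z^\tau)$ and then sum over all $z$. Since each $r_{\xi^i}$ is injective,
\[
\EE\sum_ze^{-\theta\,\cost'(z)}\leq(n+1)^{L|\cA|}\Big(1+\sum_{r\geq1}(1+r)^{-\theta}\Big)^n\leq(n+1)^{L|\cA|}e^{\delta n/4}.
\]
So the expected number of words with $\cost'(z)\leq5\beta n$ is at most $(n+1)^{L|\cA|}e^{\delta n/2}$. By \eqref{eq:costs} and Markov's inequality, $|\mathcal L|\leq e^{\delta n}$ w.h.p.

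\emph{The list contains a good word.} For $(z,s)\in\cB^n$, let $\Phi_i(z,s)\in\cB$ be the correction of $(X_i,F_i'(z),\xi^i)$, computed with further randomness private to $i$. Given $X$, the map $\Phi$ is mean-field. It is used only in the analysis.

Let $P(x)$ be the law of the pair $(b,s)$ in Lemma \ref{lem:finite}(b). Given $X$, draw $w^0=(z^0,s^0)$ with independent letters $w_i^0\sim P(X_i)$, independently of $\Phi$. Then $z_i^0\sim p(X_i)$, and the law of large numbers gives, in probability,
\[
\frac1n\sum_i\sum_{a\in\cA}\Big|\frac1n\sum_{j:z_j^0=a}\vphi'(X_i,X_j)-Ap_a(X_i)\Big|\leq\zeta+o(1).
\]
The total variation distance between two Poisson laws is at most the difference of their means. Hence, given $(X,w^0)$, we can couple $\Phi(w^0)$, coordinate by coordinate, with a word $w^1$ having independent letters $w^1_i\sim P(X_i)$, so that w.h.p.\ they differ in at most $2\zeta n$ places. The types of $w^0$ and $w^1$ differ by $o(n)$. So w.h.p.\ $\Phi(w^0)$ is within distance $3\zeta n\leq\gamma'n$ of a word of the same type as $w^0$.

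Apply Lemma \ref{lem:fixed} conditionally on $(X,w^0)$. W.h.p.\ there is a word $(z,s)$ of the same type as $w^0$ with $\Phi_i(z,s)=(z_i,s_i)$ for all but $\gamma n$ indices. Whenever this equality holds, either $z_i=F_i'(z)$ or $s_i=r_{\xi^i}(z_i)$. Therefore
\[
\cost'(z)\leq\sum_i\log(1+s_i)+\gamma Mn=\sum_i\log(1+s_i^0)+\beta n\leq(2\beta+o(1))n,
\]
and $z\in\mathcal L$ by \eqref{eq:costs}. Finally, $z$ is a permutation of $z^0$ within classes, so $W(\pi_z,\pi_{z^0})\leq\delta/3$. By Lemma \ref{lem:finite}(a), $W(\pi_{z^0},\pi_\vphi)\leq\delta/3+o(1)$ in probability.
\end{proof}

\subsection{Choosing from the list}
Let $\Pi$ be the compact set of probability measures on $\Sp\times\cY$ with first marginal $\sigma$. A \emph{test} $H$ is a finite tree with a continuous function $w_v:\cY\to[-1,1]$ at each vertex. For any probability measure $\pi$ on $\Sp\times\cY$ put
\[
\tau_H(\pi)=\int\prod_{v\in H}w_v(y_v)\prod_{uv\in E(H)}\vphi(x_u,x_v)\prod_{v\in H}d\pi(x_v,y_v).
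\]
For $\pi\in\Pi$ and $w\in C(\cY)$, let $g_w^\pi(x)=\int\vphi(x,x')w(y')\,d\pi(x',y')$. This function is continuous, because rotations act continuously on $L^1(\sigma)$. We call $\pi$ \emph{generating} if every linear function on $\Sp$ is a polynomial in finitely many of the functions $g_w^\pi$. This property is unchanged if $\vphi$ is multiplied by a positive constant.

\begin{lemma}\label{lem:rigid}
Let $\pi_*\in\Pi$ be generating, and let $\pi\in\Pi$ satisfy $\tau_H(\pi)=\tau_H(\pi_*)$ for all tests $H$. Then there is an isometry $h$ of $\Sp$ such that $(x,y)\mapsto(h(x),y)$ maps $\pi$ to $\pi_*$.
\end{lemma}
\begin{proof}
Write $x=Q(g^{\pi_*}_{w_1}(x),\dots,g^{\pi_*}_{w_k}(x))$ with $Q$ a polynomial map. Define the continuous map $h=Q(g^\pi_{w_1},\dots,g^\pi_{w_k}):\Sp\to\RR^d$. For a polynomial $g$ and $w\in C(\cY)$, consider
\[
\int g(h(x))w(y)\,d\pi(x,y)\qquad\text{and}\qquad\inner{g\circ h}{A(g\circ h)}_{L^2(\sigma)} .
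\]
Expanding the polynomials writes these as linear combinations of the $\tau_H(\pi)$, over stars and double stars respectively, with coefficients which do not depend on $\pi$. So they take the same values as for $\pi_*$, where $h$ is the identity. By the Stone--Weierstrass theorem, the first family shows that $(x,y)\mapsto(h(x),y)$ maps $\pi$ to $\pi_*$. In particular $h$ maps $\Sp$ to $\Sp$ and preserves $\sigma$. The second family gives $\inner{g\circ h}{A(g\circ h)}=\inner g{Ag}$.

Since $\pi_*$ is generating, the range of $A$ contains nonconstant functions. Let $\lambda\neq0$ have the largest modulus among $\lambda_1,\lambda_2,\dots$, and let $E$ be its eigenspace within the functions of mean zero. It is a finite sum of spaces $\cH_\ell$. For $g\in E$, the function $g\circ h$ has mean zero and $\inner{g\circ h}{A(g\circ h)}=\lambda\|g\circ h\|^2$. As $\lambda$ is extremal, $g\circ h\in E$. So composition with $h$ is an orthogonal transformation of $E$. If the coordinates of $\Psi:\Sp\to\RR^{\dim E}$ form an orthonormal basis of $E$, it follows that
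\[
|\Psi(h(x))-\Psi(h(x'))|=|\Psi(x)-\Psi(x')|\qquad\text{for all }x,x' .
\]
By rotation invariance, the right side depends only on the geodesic distance $\theta=\dist(x,x')$. Since $\Psi$ is smooth and not constant, it equals $c\theta+o(\theta)$ as $\theta\to0$, with $c>0$. As $h$ is uniformly continuous, we get $\dist(h(x),h(x'))\leq(1+o(1))\theta$, uniformly as $\theta\to0$. Subdividing geodesics shows that $h$ is $1$-Lipschitz. It also preserves the average distance between two points, because it preserves $\sigma$. So it preserves all distances.
\end{proof}

The value $\tau_H(\pi_y)$ depends on the hidden positions, but it can be estimated from fresh edges with exponentially small probability of error.

\begin{lemma}\label{lem:estimate}
Fix a test $H$ and $\alpha,s_0>0$. There are $c>0$ and an estimator $\hat\tau_H(y)$, computed from $y$ and $\vec G(s_0\vphi)$, such that w.h.p.\ over $X$,
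\[
\sup_{y\in\cY^n}\PP\big(|\hat\tau_H(y)-\tau_H(\pi_y)|>\alpha\mid X\big)\leq e^{-cn}.
\]
\end{lemma}
\begin{proof}
Let $H$ have $k$ edges. If $k=0$ then $\tau_H(\pi_y)$ is a function of $y$, so assume $k\geq1$ and put $s=s_0/k$. Root $H$, and split the graph into conditionally independent copies of $\vec G(s\vphi)$, one for each non-root vertex $v$. If exactly one arc leaves $i$ in the copy of $v$, let $J_v(i)$ be its endpoint. Then
\[
M_{ij}:=\PP(J_v(i)=j\mid X)=\frac sn\,e^{-sD_i}\vphi(X_i,X_j).
\]
Starting from the leaves, define $u^v,\bar u^v\in[-1,1]^n$ by
\[
u_i^v=w_v(y_i)\prod_{v'}u^{v'}_{J_{v'}(i)},\qquad \bar u_i^v=w_v(y_i)\prod_{v'}(M\bar u^{v'})_i .
\]
Here $v'$ runs over the children of $v$, and a factor is $0$ if $J_{v'}(i)$ is undefined.

We claim that for every $\alpha'>0$ the conditional probability of $|\frac1n\inner b{u^v-\bar u^v}|>\alpha'$ is exponentially small in $n$, uniformly in $X$, $y$ and $b\in[-1,1]^n$. At a leaf, $u^v=\bar u^v$. For the induction step, apply the claim for each child $v'$ to each of the $n$ rows of $M$, whose entries are at most $sB/n$. By a union bound, $\|M(u^{v'}-\bar u^{v'})\|_\infty$ is below any fixed positive number, except with exponentially small probability. Given $X$ and the vectors $u^{v'}$, the entries $u_i^v$ are independent, with means $w_v(y_i)\prod_{v'}(Mu^{v'})_i$. Hoeffding's inequality now proves the claim.

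By \eqref{eq:degrees}, $\frac1n\sum_i\bar u_i^{\mathrm{root}}=(se^{-s\lambda_0})^k\tau_H(\pi_y)+o(1)$ in probability, uniformly in $y$. So we may take $\hat\tau_H(y)=(se^{-s\lambda_0})^{-k}\frac1n\sum_iu_i^{\mathrm{root}}$.
\end{proof}

Given a continuous map $m:\cY\to\RR^d$, define the continuous functional
\[
R(\pi)=\iint\big(\inner x{x'}-\inner{m(y)}{m(y')}\big)^2d\pi(x,y)\,d\pi(x',y').
\]
Then $R(\pi_y)$ is the left side of \eqref{eq:loss} for $\mathcal X_{ij}=\inner{m(y_i)}{m(y_j)}$.

\begin{proposition}\label{prop:select}
If $\pi_*\in\Pi$ is generating, and is listable from $\vec G(t\vphi)$ for some $t<\frac12$, then $\eps_G(\vphi)\leq R(\pi_*)$.
\end{proposition}
\begin{proof}
We start with a continuity property. If $H$ has $k$ edges, replacing $\vphi$ by a continuous symmetric function $0\leq\vphi'\leq B$ changes $\tau_H(\pi)$ by at most $kB^{k-1}\iint|\vphi-\vphi'|\,d\pi\,d\pi$. The integral equals $\|\vphi-\vphi'\|_1$ for $\pi\in\Pi$. For $\pi=\pi_y$ it does not depend on $y$ and tends to $\|\vphi-\vphi'\|_1$ in probability. This norm can be made arbitrarily small, and the modified functional is uniformly continuous. Hence $\tau_H$ is continuous on $\Pi$, and for every $\alpha>0$ there is $\delta>0$ such that w.h.p.
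\begin{equation}\label{eq:cont}
|\tau_H(\pi_y)-\tau_H(\pi)|\leq\alpha\quad\text{for all }y\in\cY^n,\ \pi\in\Pi\text{ with }W(\pi_y,\pi)\leq\delta .
\end{equation}

Fix $\eta>0$. By Lemma \ref{lem:rigid}, every point of the compact set $\{\pi\in\Pi:R(\pi)\geq R(\pi_*)+\eta\}$ is distinguished from $\pi_*$ by some test. So there are a finite family $\mathcal T$ of tests and $\alpha>0$ such that, for $\pi\in\Pi$,
\begin{equation}\label{eq:compact}
\max_{H\in\mathcal T}|\tau_H(\pi)-\tau_H(\pi_*)|\leq4\alpha\quad\Longrightarrow\quad R(\pi)<R(\pi_*)+\eta .
\end{equation}
Let $c$ satisfy Lemma \ref{lem:estimate}, with $s_0=\frac12-t$, for all $H\in\mathcal T$. Choose $\delta<c$ which satisfies \eqref{eq:cont} for all $H\in\mathcal T$. Using the two graphs of Lemma \ref{lem:poisson}, compute a list $\mathcal L$ with this $\delta$ from the first, and the estimates $\hat\tau_H$ from the second. \emph{Accept} $y\in\mathcal L$ if $|\hat\tau_H(y)-\tau_H(\pi_*)|\leq2\alpha$ for all $H\in\mathcal T$.

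The list is independent of the second graph given $X$. By a union bound, w.h.p.\ all the estimates are accurate to within $\alpha$ for all $y\in\mathcal L$. By \eqref{eq:cont}, a word with $W(\pi_y,\pi_*)\leq\delta$ is then accepted, so some word is accepted. Conversely, let $y$ be any accepted word. Transporting the first marginal of $\pi_y$ to $\sigma$ gives $\pi\in\Pi$ with $W(\pi_y,\pi)=o(1)$ in probability, uniformly in $y$. By \eqref{eq:cont}, $\pi$ satisfies the hypothesis of \eqref{eq:compact}. Thus $R(\pi_y)\leq R(\pi_*)+\eta+o(1)$, and we output $\mathcal X_{ij}=\inner{m(y_i)}{m(y_j)}$.
\end{proof}

\subsection{Proving the upper bound}
It remains to check that the posterior on the tree is generating. No assumption on $\lambda_1$ is needed for this.

\begin{lemma}\label{lem:generating}
If $\kappa(\vphi)>0$, then $\pi_\vphi$ is generating.
\end{lemma}
\begin{proof}
The operator $\Gamma g(x)=\EE[\mu(g)\mid X_o=x]$ satisfies $\inner{\Gamma g}{g'}=\EE[\mu(g)\mu(g')]$. So it is self-adjoint and commutes with $O(d)$. The spaces $\cH_\ell$ are irreducible and pairwise inequivalent, so $\Gamma$ acts on $\cH_\ell$ as a scalar $\alpha_\ell$. For $g\in\cH_\ell$ and $w(\nu)=\nu(g)$ we have $g_w^{\pi_\vphi}=A\Gamma g=\lambda_\ell\alpha_\ell g$. It is therefore enough to show that $\cH_1$ lies in the unital algebra $\mathfrak A$ generated by the spaces $\cH_\ell$ with $\lambda_\ell\alpha_\ell\neq0$.

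Suppose that it does not. As $\mathfrak A$ is an invariant space of polynomials, it is a sum of spaces $\cH_\ell$, so $\mathfrak A\perp\cH_1$. If $g\in\cH_\ell$ and $\lambda_\ell\alpha_\ell=0$, then $\EE\inner{A\mu}g^2=\lambda_\ell^2\alpha_\ell\|g\|^2=0$. Hence $A\mu$, and likewise each $A\mu^v$, almost surely lies in the $L^2$-closure $\bar{\mathfrak A}$. A product of two bounded functions in $\bar{\mathfrak A}$ lies in $\bar{\mathfrak A}$, as one sees by approximating one factor at a time. By \eqref{eq:BP}, $\rho\in\bar{\mathfrak A}$. So $m(\mu)=0$ almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $\kappa(t\vphi)=0$, the claim is the trivial bound $\eps_G\leq1/d$. Otherwise $\pi_{t\vphi}$ is generating by Lemma \ref{lem:generating}, and it is listable from $\vec G(t\vphi)$ by Proposition \ref{prop:list}. Proposition \ref{prop:select} and \eqref{eq:treerisk} give $\eps_G(\vphi)\leq R(\pi_{t\vphi})=\eps_T(t\vphi)$.
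\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gapfree}]
We use the martingale of Kesten and Stigum \cite{KS}. Let $\Psi$ have coordinates in $\cH_\ell$ and satisfy $\inner{\Psi(x)}{\Psi(y)}=P_\ell(\inner xy)$. Put $\theta=\lambda_0/\lambda_\ell^2$. Then
\begin{equation}\label{eq:martingale}
S_k=\lambda_\ell^{-k}\sum_{v\in T_k}\Psi(X_v)
\end{equation}
is a martingale with $S_0=\Psi(X_o)$ and $\EE|S_k-S_{k-1}|^2=\theta^k$. If $\theta<1$, then
\[
\EE|\Psi(X_o)-(1-\theta)S_k|^2\leq\theta^2+(1-\theta)^2\frac\theta{1-\theta}=\theta .
\]
So $\EE|\Psi(X_o)-\mu_k(\Psi)|^2\leq\theta$, and this bound is trivial if $\theta\geq1$. For conditionally independent samples $x,x'$ from $\mu_k$,
\[
1-\kappa_k(\vphi)=\tfrac12\EE|x-x'|^2\leq\tfrac1{2c_\ell}\EE|\Psi(x)-\Psi(x')|^2\leq\theta/c_\ell .
\]
Passing to $t\vphi$ replaces $\theta$ by $\theta/t$. Hence $\eps_G(\vphi)\leq\frac2d(1-\kappa(t\vphi))\leq\frac{2\theta}{dtc_\ell}$, and we let $t\uparrow\frac12$.
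\end{proof}

\section{Lower bounds}
\subsection{The reduction to trees}
By the $k$-neighborhood of a vertex we mean the rooted graph formed by the edges with an endpoint at distance less than $k$ from it. We need the usual local limit (compare \cite{BJR}).

\begin{lemma}\label{lem:local}
Fix $k\geq1$. In $G$, and in $\vec G(\vphi/2)$ with the orientations erased, the $k$-neighborhoods of the vertices $1$ and $2$, together with their positions, converge in total variation to the first $k$ generations of two independent copies of $T$.
\end{lemma}
\begin{proof}
Fix two finite trees of depth at most $k$, with $u$ vertices in total at depth less than $k$, and fix the positions of their vertices. Each non-root vertex can be chosen in $(1+o(1))n$ ways, and its edge to its parent has probability $(1+o(1))\vphi/n$. Each vertex outside the trees, independently, has no edge to the $u$ inner vertices with probability $1-\lambda_0u/n+O(n^{-2})$. Further edges among the chosen vertices have probability $O(1/n)$. So the density of this configuration tends to $e^{-\lambda_0u}\prod_{vv'}\vphi(x_v,x_{v'})$, divided by the symmetry factor of the trees. This is the density for two independent copies of $T$, and Scheff\'e's lemma applies.
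\end{proof}

As observed in \cite{EMP}, the positions on the boundary of a neighborhood do not separate its interior from the rest of the graph. The remaining dependence comes from non-edges, and it vanishes in the limit.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix $k\geq1$, and let $U$ be the set of vertices at distance less than $k$ from $\{1,2\}$. Reveal $G$ and $(X_i)_{i\notin U}$. The conditional law $\nu$ of $X_U$ has density proportional to $w(x_U)\prod\vphi(x_i,x_j)$, where the product is over the edges meeting $U$, $x_i=X_i$ for $i\notin U$, and
\[
w(x_U)=e^{\lambda_0|U|}\prod_{\text{non-edges }ij\text{ meeting }U}\Big(1-\frac{\vphi(x_i,x_j)}n\Big).
\]
Let $\nu'$ be the probability measure obtained by omitting the factor $w$.

For large $n$ we have $w\geq e^{-2B|U|}$ everywhere. The sizes of the two neighborhoods are tight, so \eqref{eq:degrees} gives $\log w(X_U)=\sum_{i\in U}(\lambda_0-D_i)+o(1)\to0$ in probability. Since $X_U$ is a sample from $\nu$, bounded convergence gives, for every fixed $u$,
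\[
\EE\big[\one_{|U|\leq u}\,\nu(|1/w-1|)\big]=\EE\big[\one_{|U|\leq u}\,|1/w(X_U)-1|\big]\to0 .
\]
As $\nu'$ is proportional to $\nu/w$, it follows that $\mathrm{TV}(\nu,\nu')\to0$ in probability.

When the two neighborhoods are disjoint trees, the law of $(x_1,x_2)$ under $\nu'$ is the product of the two tree posteriors $\mu_k$. By Lemma \ref{lem:local} and the computation in \eqref{eq:treerisk}, the minimal mean squared error for $\inner{X_1}{X_2}$, given the revealed data, tends to $(1-\kappa_k^2)/d$. The same holds for every pair $i\neq j$.

If the model is $\eps$-reconstructible, truncating the entries of $\mathcal X$ to $[-1,1]$ gives an estimator with expected loss at most $\eps+o(1)$. Hence $\eps\geq(1-\kappa_k^2)/d$. Now let $k\to\infty$.
\end{proof}

\subsection{The factor of two is optimal}
We use kernels which forbid short edges, in analogy with proper colorings. The first lemma is a second moment argument in the manner of \cite{AN,BMNN}.

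\begin{lemma}\label{lem:second}
Let $\chi$ be a continuous kernel with values in $[0,1]$ and $\int\chi(x,\cdot)\,d\sigma=1/q$. If $0<D<2q(\log q-1)$, then $\vphi=D(1-\chi)$ satisfies $\eps_G(\vphi)=1/d$.
\end{lemma}
\begin{proof}
Here $\lambda_0=D(q-1)/q$ and $b:=\vphi-\lambda_0=-\frac Dq(q\chi-1)$. For a probability measure $\pi$ on $\Sp\times\Sp$, set $I(\pi)=\KL(\pi\|\sigma\otimes\sigma)$ and
\begin{align*}
J(\pi)&=\frac1{2\lambda_0}\iint b(x,y)b(x',y')\,d\pi(x,x')\,d\pi(y,y'),\\
\Omega(\pi)&=\iint\inner xy\inner{x'}{y'}\,d\pi(x,x')\,d\pi(y,y').
\end{align*}
Suppose that both marginals of $\pi$ equal $\sigma$. Then $2\lambda_0J(\pi)=\iint UV\,d\sigma\,d\sigma$, where
\[
U(x',y)=\int b(x,y)\,\pi(dx\mid x'),\qquad V(x',y)=\int b(x',y')\,\pi(dy'\mid y).
\]
For fixed $x'$ we have $U=-\frac Dq(u-1)$, where $u(y)=\int q\chi(x,y)\,\pi(dx\mid x')$ is a probability density bounded by $q$. The function $\frac{z\log z-z+1}{(z-1)^2}=\int_0^1\frac{1-s}{1+s(z-1)}ds$ is decreasing in $z\geq0$. Together with the data processing inequality, this gives
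\[
\int(u-1)^2d\sigma\leq\frac{(q-1)^2}{q\log q-q+1}\int u\log u\,d\sigma\leq\frac{q-1}{\log q-1}\,\KL\big(\pi(\cdot\mid x')\,\|\,\sigma\big).
\]
Integrate over $x'$, treat $V$ in the same way, and apply Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:AN}
J(\pi)\leq\frac{D}{2q(\log q-1)}\,I(\pi).
\end{equation}

Fix $\alpha>0$. Let $\mathcal K_\zeta$ be the compact set of measures with $\Omega\geq\alpha$ whose marginals are within Wasserstein distance $\zeta$ of $\sigma$. Since $\Omega(\sigma\otimes\sigma)=0$, \eqref{eq:AN} shows that $J-I<0$ on $\mathcal K_0$. As $J-I$ is upper semicontinuous, $\sup_{\mathcal K_\zeta}(J-I)<0$ for some $\zeta>0$.

Let $\mathbb Q$ be the Erd\H os--R\'enyi law with edge probability $\lambda_0/n$. Let $\Lambda_X$ be the likelihood ratio of $G$ given $X$ with respect to $\mathbb Q$, and let $\Lambda$ be its average over $X$. If $\hat\pi$ is the empirical measure of the pairs $(X_i,X_i')$, then
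\[
\EE_{\mathbb Q}[\Lambda_X\Lambda_{X'}]=\prod_{i<j}\Big(1+\frac{b(X_i,X_j)b(X_i',X_j')}{\lambda_0(n-\lambda_0)}\Big)\leq e^{nJ(\hat\pi)+O(1)}.
\]
Let $p(G)$ be the probability that two independent samples from the posterior have $\hat\pi\in\mathcal K_\zeta$. With $X,X'$ independent samples from the prior,
\[
(\EE\,p(G))^2\leq\EE_{\mathbb Q}[\Lambda^2p(G)]\leq\EE\big[\one_{\hat\pi\in\mathcal K_\zeta}\,e^{nJ(\hat\pi)+O(1)}\big]\leq\exp\Big(n\sup_{\mathcal K_\zeta}(J-I)+o(n)\Big)\to0 .
\]
The last inequality is Varadhan's upper bound for the continuous function $J$ on a closed set, with the rate function $I$ of Sanov's theorem \cite[Sections 4.3 and 6.2]{DZ}.

Each posterior sample has the law of $X$, so its empirical measure tends to $\sigma$. Since $\alpha$ was arbitrary, $\Omega(\hat\pi)\to0$ in probability for two posterior samples. Its expectation is $\frac1{n^2}\sum_{i,j}\EE\big(\EE[\inner{X_i}{X_j}\mid G]\big)^2$, so the minimal expected loss tends to $1/d$.
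\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\beta>0$ small in terms of $d$ and $\eta$, and put $\alpha=\beta/20$. In this proof asymptotic notation refers to $r\to0$. Let $\chi$ be a continuous non-increasing function of the distance, equal to $1$ up to distance $r$ and to $0$ from distance $(1+\beta)r$ on. Let $1/q$ be its mean, so that $q\asymp r^{1-d}$, and set
\[
\vphi=D(1-\chi),\qquad D=(1+\eta/2)\,q\log q .
\]
For small $r$ we have $(2-\eta)D<2q(\log q-1)$, so Lemma \ref{lem:second} gives the second assertion. The third follows from $|\lambda_\ell|\leq D/q$ for $\ell\geq1$.

For the first assertion, we construct randomized estimators $\hat X_k\in\Sp$ from $T$ and the positions in $T_k$, such that the law of $(X_o,\hat X_k)$ is $O(d)$-invariant and
\begin{equation}\label{eq:induct}
\PP\big(\dist(X_o,\hat X_k)>\beta r\big)\leq\alpha .
\end{equation}
This suffices, since it gives $1-\kappa_k\leq\beta^2r^2+4\alpha\leq\eta$. Take $\hat X_0=X_o$. Given the estimator for depth $k$, apply it independently to the subtree of each child of the root. Conditionally on $X_o=x$, the estimates form a Poisson process $\Xi$ with intensity
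\[
D\,\EE[1-\chi(x,X')\mid\hat X_k'=y]\,\sigma(dy)=D\sigma(dy)-\frac Dq\nu_x(dy),
\]
where $(X',\hat X'_k)$ is a copy of $(X_o,\hat X_k)$. Here $\nu_x$ is a probability measure, invariant under the stabilizer of $x$. Write $\mathrm{Cap}(z,s)$ for the cap of radius $s$ about $z$. By \eqref{eq:induct}, $\nu_x(\mathrm{Cap}(x,3r))\geq1-\alpha$. Also by \eqref{eq:induct}, the intensity has density at most $\alpha D$ on $\mathrm{Cap}(x,(1-\beta)r)$, and at least $(1-\alpha)D$ outside $\mathrm{Cap}(x,(1+2\beta)r)$. So $\Xi$ has a hole around $x$. We first locate the hole and then estimate its center.

Let $\mathcal N$ be a maximal $\beta r$-separated set, so that $|\mathcal N|=O(q)$. Let $z_0\in\mathcal N$ minimize the number of points of $\Xi$ in $\mathrm{Cap}(z,(1-2\beta)r)$. Put $\Lambda=D\sigma(\mathrm{Cap}(z,(1-2\beta)r))$, which is at least $(1+\eta/3)\log q$ for small $\beta$ and $r$. At a point of $\mathcal N$ within $\beta r$ of $x$, the count has mean at most $\alpha\Lambda$, so it is at most $2\alpha\Lambda$ with probability $1-o(1)$. At a point farther than $2r$ from $x$, the count has mean at least $(1-\alpha)\Lambda$. By Chernoff's bound, it is at most $2\alpha\Lambda$ with probability at most
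\[
\exp\Big(-\Lambda\Big(1-\alpha-2\alpha\log\frac e{2\alpha}\Big)\Big)\leq q^{-1-\eta/4}.
\]
A union bound gives $\dist(z_0,x)\leq2r$ with probability $1-o(1)$.

Next, for $z\in\mathcal N$ define
\[
V_z=z+q\int_{\mathrm{Cap}(z,5r)}(y-z)\,d\sigma(y)-\frac qD\sum_{y\in\Xi\cap\mathrm{Cap}(z,5r)}(y-z).
\]
Its mean is $z+\int_{\mathrm{Cap}(z,5r)}(y-z)\,d\nu_x(y)$, and its variance is $O(r^2/\log q)$. If $\dist(z,x)\leq2r$, then $\mathrm{Cap}(z,5r)$ contains $\mathrm{Cap}(x,3r)$. By symmetry, $\int_{\mathrm{Cap}(x,3r)}(y-x)\,d\nu_x(y)=O(r^2)$. Therefore $|\EE V_z-x|\leq2\alpha r+5\alpha r+O(r^2)$. There are only $O(1)$ such points $z$, so Chebyshev's inequality gives $|V_{z_0}-x|\leq8\alpha r$ with probability $1-o(1)$.

On this event $\hat X_{k+1}=V_{z_0}/|V_{z_0}|$ is within distance $\beta r$ of $x$. (If $V_{z_0}=0$, take $\hat X_{k+1}=z_0$.) All the estimates are uniform in $k$, so \eqref{eq:induct} propagates when $r$ is small. To keep the invariance, apply a uniformly random element of $O(d)$ to $\mathcal N$ and break ties at random.
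\end{proof}

\section{Above the Kesten--Stigum bound: Proof of Theorem \ref{thm:strong}}
Above the KS bound a short list can be built without orienting the edges, by guessing a little information on a few vertices. Fix $\beta\in(0,1)$. The \emph{seed} of a vertex $v$ is a vector $\xi_v$ which equals $0$ with probability $1-\beta$, and otherwise is $\beta^{-1}$ times a random point of $\{-1,1\}^d$ with mean $X_v$. Seeds are independent given the positions. Thus $\EE[\xi_v\mid X_v]=X_v$ and $\EE|\xi_v|^2=d/\beta$.

\begin{lemma}\label{lem:seeds}
Let $Y$ be a $\cY$-valued function of the tree with kernel $\psi$ and of its positions. Suppose that for every $\beta$, $Y$ is the limit in probability of $\cY$-valued functions $Y_k$ of the first $k$ generations and their seeds. Then the law of $(X_o,Y)$ is listable from $\vec G(\psi/2)$.
\end{lemma}
\begin{proof}
Given $\delta$, choose $\beta$ so that at most $e^{\delta n}$ seed vectors $(\xi_i)_{i\leq n}$ have at most $2\beta n$ nonzero entries. Then choose $k$ so that the expected distance between $Y_k$ and $Y$ is at most $\delta/2$. Erase the orientations. For each of these seed vectors, list the word whose $i$-th letter is $Y_k$ evaluated on the $k$-neighborhood of $i$, or an arbitrary label if that neighborhood is not a tree. A seed vector drawn from the true positions is w.h.p.\ among those tried. For the resulting word $y$, Lemma \ref{lem:local} and Chebyshev's inequality show that $\pi_y$ converges in probability to the law of $(X_o,Y_k)$.
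\end{proof}

The next lemma shows that, for a strong smooth kernel, the posterior forgets how precisely the leaves were observed. Consider two observations $O^+$ and $O^-$ of a position, where $O^-$ is a function of $O^+$. Let $\mu_k^\pm$ be the conditional law of $X_o$ given $T$ and conditionally independent observations $O^\pm$ of the vertices of $T_k$. Put
\[
\Delta_k=\sup\big\{\EE(\mu_k^+(h)-\mu_k^-(h))^2:\ h:\Sp\to\RR\text{ is $1$-Lipschitz for }|\cdot|\big\}\leq4 .
\]

\begin{lemma}\label{lem:contract}
Let $\vphi$ be as in Theorem \ref{thm:strong}(ii). There is $t_0=t_0(\vphi)$ such that the following holds on the tree with kernel $t\vphi$, for all $t\geq t_0$. If a function $S$ of $O^-$ satisfies $\EE[S\mid x]=x$ and $\EE[|S|^4\mid x]\leq b_0$ at every position $x$, then $\Delta_{k+1}\leq\Delta_k/2$ for all $k\geq\log_2b_0$.
\end{lemma}
\begin{proof}
Here $\lambda_0,\lambda_1$ refer to $\vphi$, and $C$ denotes constants depending only on $\vphi$. Let $\hat X_k=(t\lambda_1)^{-k}\sum_{v\in T_k}S_v$ and $b_k=\sup_x\EE[|\hat X_k|^4\mid X_o=x]$. Given $X_o=x$, the vector $\hat X_{k+1}$ is a compound Poisson sum with mean $x$, and the formula for its fourth central moment gives
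\[
\EE\big[|\hat X_{k+1}-x|^4\mid X_o=x\big]\leq a_tb_k,\qquad a_t=\frac{3t^2\lambda_0^2+t\lambda_0}{t^4\lambda_1^4}=O(t^{-2}).
\]
If $a_t\leq1/16$, then $b_{k+1}\leq8+b_k/2$, and so $b_k\leq17$ for $k\geq\log_2b_0$. Fix such a $k$.

Mark each child of the root independently with probability $s$. Let $\nu_s$ be the posterior of $X_o$ when the vertices of $T_{k+1}$ below marked children are observed through $O^+$, and the others through $O^-$. These data determine $\hat X_{k+1}$, so $V=\int|x-m(\nu_s)|^2d\nu_s(x)$ satisfies
\begin{equation}\label{eq:V}
\EE V^2\leq\EE|\hat X_{k+1}-X_o|^4\leq17a_t .
\end{equation}
Fix a $1$-Lipschitz $h$ and put $\Theta(s)=\EE\,\nu_s(h)^2$. By orthogonality of martingale increments, $\Theta(1)-\Theta(0)=\EE(\mu_{k+1}^+(h)-\mu_{k+1}^-(h))^2$. For the same reason, $\Theta'(s)$ is the expected sum, over the children, of the squared change in $\nu_s(h)$ when the mark of that child is switched. By the Mecke formula for Poisson processes, this sum can be computed by adding one independent child:
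\[
\Theta'(s)=\EE\big[t\vphi(X_o,X')\,(\nu^+(h)-\nu^-(h))^2\big].
\]
Here $(X',\mu^+,\mu^-)$ is an independent copy of $(X_o,\mu_k^+,\mu_k^-)$, and $\nu^\pm$ is proportional to $(A\mu^\pm)\,\nu_s$.

Let $g_0(z)=\nu_s(\vphi(\cdot,z))$ and $g_1(z)=\mathrm{Cov}_{\nu_s}(h,\vphi(\cdot,z))$. Then $\nu^\pm(h)=\nu_s(h)+\mu^\pm(g_1)/\mu^\pm(g_0)$, so
\[
\nu^+(h)-\nu^-(h)=\frac{(\mu^+-\mu^-)(g_1)}{\mu^+(g_0)}-\frac{\mu^-(g_1)\,(\mu^+-\mu^-)(g_0)}{\mu^+(g_0)\,\mu^-(g_0)} .
\]
Under $\nu_s$, the covariance of two $1$-Lipschitz functions is at most $V$ in absolute value. Since $f$ is $C^2$, the function $\vphi(\cdot,z)-\vphi(\cdot,z')$ is $C|z-z'|$-Lipschitz. Hence $|g_1|\leq CV$, $\mathrm{Lip}(g_1)\leq CV$, $\mathrm{Lip}(g_0)\leq C$ and $g_0\geq\min f>0$. As $\mu^\pm$ are independent of $\nu_s$, we get $\Theta'(s)\leq Ct\,\EE[V^2]\,\Delta_k$. By \eqref{eq:V} this is at most $C\Delta_k/t$. Integrating over $s$ proves the lemma.
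\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
(i) Take $s<1$ with $\theta:=\lambda_0/(s\lambda_1^2)<1$, and work on the tree with kernel $\psi=s\vphi$. The martingale \eqref{eq:martingale} for $\psi$ and $\Psi(x)=x$ converges in $L^2$ to a vector $S$ with $\EE[S\mid X_o]=X_o$ and $\EE|S|^2=1/(1-\theta)$. Replacing the positions by the seeds changes $S_k$ by a vector with mean square at most $d\theta^k/\beta$, which tends to $0$.

Let $\cY$ be the ball of radius $r$ in $\RR^d$, let $m$ be the identity, and let $Y$ be the nearest point of $\cY$ to $(1-\theta)S$. By Lemma \ref{lem:seeds}, the law $\pi_*$ of $(X_o,Y)$ is listable from $\vec G(s\vphi/2)$. By symmetry $\EE[Y\mid X_o]=c(r)X_o$, where $c(r)\to1-\theta$ as $r\to\infty$. Since $\lambda_1\neq0$, $\pi_*$ is generating for large $r$. Proposition \ref{prop:select} gives, as $r\to\infty$,
\[
\eps_G(\vphi)\leq\EE\big(\inner{X_o}{X_o'}-(1-\theta)^2\inner S{S'}\big)^2=\frac{1-(1-\theta)^2}d ,
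\]
where primes denote an independent copy. Let $s\uparrow1$.

(ii) Let $t_0\leq s<t$, and work on the tree with kernel $s\vphi$. First let $O^-$ be the seed, and let $O^+$ be the seed together with the position. Then $\mu_k^+=\mu_k$, and Lemma \ref{lem:contract} shows that $\mu_k^-\to\mu$ in probability. By Lemma \ref{lem:seeds}, $\pi_{s\vphi}$ is listable from $\vec G(s\vphi/2)$. As in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:generating} and Proposition \ref{prop:select} give $\eps_G(t\vphi)\leq\eps_T(s\vphi)$.

Next let $O^-$ consist of the positions of the children of a vertex, and let $O^+$ include its own position as well. Then $\mu_k^+=\mu_k$ and $\mu_k^-=\mu_{k+1}$. Taking for $S$ the sum of the children's positions divided by $s\lambda_1$, we have $b_0\leq8+8a_s\leq9$. Lemma \ref{lem:contract} gives $0\leq\kappa_k-\kappa_{k+1}\leq d\Delta_k\leq d\,2^{6-k}$, uniformly in $s\geq t_0$. Each $\kappa_k(s\vphi)$ is continuous in $s$: only the law of the shape of the first $k$ generations depends on $s$, and it is continuous in total variation. So $\kappa(s\vphi)$ is continuous on $[t_0,\infty)$. Letting $s\uparrow t$ gives $\eps_G(t\vphi)\leq\eps_T(t\vphi)$, and Theorem \ref{thm:main} gives the reverse inequality.
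\end{proof}

\end{document}
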